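# Discrepancy Determines the Minimax Rate of Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds $n$ independent samples from an unknown distribution over a class $\mathcal F$ of loss functions. The machines may communicate $mB$ bits in total and must approximately minimize the expected loss. We determine the optimal error, up to polylogarithmic factors in $m,n,B$ and the cardinalities of the class and the parameter set, for every class that is closed under negation. This covers agnostic classification with an arbitrary hypothesis class. The error is
$$\frac1{\sqrt{mn}}+\frac{\operatorname{disc}(\min(n,mB))}{\sqrt{mnB}},$$
where $\operatorname{disc}$ is the combinatorial discrepancy function of the class. The lower bound allows unlimited interaction. A three-round protocol attains it, whereas one round can lose a factor of about $\sqrt m$. We derive the optimal rates for linear classifiers, decision trees and shallow ReLU networks.

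**Index Terms:** Federated learning, communication complexity, non-convex optimization, discrepancy, factorization norms.

## I. Introduction

### A. General Background

When all data sit on one machine, a single quantity, the Rademacher complexity, tells how well a class can be learned agnostically. When the data are spread over machines with limited communication, optimal rates have been found one model at a time.

Sharifnassab, Salehkaleybar and Golestani [1] treated the class of all Lipschitz functions on $[-1,1]^d$, with one $B$-bit message per machine. They obtained the rate $(mn)^{-1/2}+n^{-1/2}(mB)^{-1/d}$, up to logarithms. In their hard instance a single sample contains $mB$ independent bits. The result therefore leaves open the usual situation, in which a sample is a short labeled example. They ask whether restricted classes, and neural networks in particular, can avoid this curse of dimensionality.

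The underlying question is which property of a class decides how well it can be learned in a federated system.

### B. Our Contributions

We show that the answer is the discrepancy function
$$\operatorname{disc}(R)=\max_{k\le R}\ \max_{f_1,\dots,f_k\in\mathcal F}\ \min_{\xi\in\{\pm1\}^k}\ \max_\theta\Big|\sum_{j=1}^k\xi_jf_j(\theta)\Big|. \tag{1}$$
This is the unnormalized Rademacher complexity with the best signs in place of random signs. Theorems 1 and 2 show that the minimax error is, up to polylogarithmic factors,
$$\Psi=\frac1{\sqrt{mn}}+\frac{\operatorname{disc}(R)}{\sqrt{mnB}},\qquad R=\min(n,mB). \tag{2}$$

Up to the same factors, the centralized rate is attainable if and only if $B\ge\operatorname{disc}(R)^2$. Section VIII works out the following cases, with polylogarithmic factors suppressed.

| Class | $\operatorname{disc}(R)$ | Bits per machine for the centralized rate |
|---|---|---|
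| Boxes and small decision trees, fixed $d$ | $1$ | $1$ |
| Halfspaces in $\mathbb R^d$, fixed $d\ge2$ | $R^{\frac12-\frac1{2d}}$ | $\min(n^{1-1/d},m^{d-1})$ |
| Norm-bounded shallow ReLU networks on $S^d$, fixed $d\ge4$ | $R^{\frac12-\frac3{2d}}$ | $\min(n^{1-3/d},m^{d/3-1})$ |
| Networks that express all parities of $d\ge\log_2(2n)$ bits | $R^{1/2}$ | $n$, for large $m$ |

Rectangles and halfplanes have nearly the same VC dimension, but their communication costs differ polynomially.

The proof also identifies an optimal method. It splits the loss into a kernel part and a remainder of small variance. The kernel part is averaged over all machines, and the remainder is estimated by a single machine.

### C. Related Works

Communication lower bounds for specific estimation problems appear in [2]–[5]. Our Proposition 2 extends the biased-coin bounds of [1], [3], [4] to arbitrary overlapping patterns of biases. Its use of sub-Gaussian likelihoods follows [6], [7].

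With one sample per machine, limited communication is related to statistical queries [8]. Approximate factorization norms characterize non-interactive locally private agnostic learning [9], and hereditary discrepancy governs the private release of linear queries [10]. Our duality argument is in the spirit of [9], and our quantity $\Gamma$ is a relative of the probabilistic margin complexity of [11].

For adversarially partitioned data, learning is studied in [12], [13], and Huang and Yi [14] bound the communication needed for $\epsilon$-approximations in terms of discrepancy. Class discrepancy is used to build coresets in [15]. Merging coresets gives an error of about $\operatorname{disc}(B)/(B\sqrt m)$, which does not improve with $n$, unlike (2).

We use the relation between discrepancy and the $\gamma_2$ norm due to Matoušek, Nikolov and Talwar [16]. Correcting one machine's empirical loss by global statistics goes back to methods such as [17], and sketching against side information is studied in [18]. Separations between one and several rounds in other models are given in [19], [20].

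We know of no earlier result that determines the joint dependence on $m$, $n$ and $B$ for every hypothesis class.

### D. Outline

Section II gives the model. Sections III and IV state the lower and upper bounds, and Section V treats one-shot protocols. Sections VI and VII prove the theorems, with supporting lemmas in the appendices. Section VIII gives examples and Section IX discusses limitations.

## II. Problem Definition

Let $\Theta$ be a finite set and $\mathcal F$ a finite set of functions $\Theta\to[-1,1]$. Continuous classes are handled by discretization. As a normalization, we assume that some $f_0\in\mathcal F$ has $\max f_0-\min f_0\ge1$, so that $\operatorname{disc}(R)\ge1/2$.

We also assume that $\mathcal F=-\mathcal F$. The class of [1] has this symmetry, and so does every binary classification problem. Indeed, for predictors $h_\theta$ with values in $[-1,1]$, an example $(x,y)$ with $y=\pm1$ gives the function $f(\theta)=-yh_\theta(x)$. Up to an affine change this is the hinge loss or the absolute loss, and for binary predictors it is the zero-one loss.

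Each machine has $n$ independent samples from an unknown distribution $P$ on $\mathcal F$. Let $F=\mathbb E_{f\sim P}f$, with minimizer $\theta^*$. The machines share randomness and write bits on a public board, in an order that may depend on the board. At most $mB$ bits are written in total. A server reads the board and outputs $\hat\theta$. Computation is unrestricted. The minimax error is
$$\mathcal E=\inf_{\text{protocols}}\ \sup_P\ \mathbb E\big[F(\hat\theta)-F(\theta^*)\big].$$

Throughout,
$$R=\min(n,mB),\qquad\lambda=\lceil\log_2(2|\Theta|mnB)\rceil,\qquad\Lambda=\lambda+\lceil\log_2|\mathcal F|\rceil .$$
The letter $c$ denotes absolute constants that may change from line to line. For a distribution $\mu$, we write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$.

Both bounds pass through an intermediate quantity. Let $M(f,\theta)=f(\theta)$ be the loss matrix. For a matrix $L$, let $\gamma_2(L)$ be the least $\gamma$ for which $L(f,\theta)=\langle\phi_f,\psi_\theta\rangle$ with Euclidean vectors satisfying $\|\phi_f\|\le1$ and $\|\psi_\theta\|\le\gamma$. This is a norm. Let $\Gamma$ be the least number $\Gamma\ge1$ such that, for all distributions $\mu$ on $\mathcal F$ and $\pi$ on $\Theta$, some $L$ satisfies
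$$\gamma_2(L)\le\Gamma,\qquad\|M-L\|_{\mu\times\pi}\le\Gamma/\sqrt R. \tag{3}$$
Also put
$$e_r=\max_{\mu,\pi}\ \min_{\operatorname{rank}N\le r}\|M-N\|_{\mu\times\pi}.$$

**Lemma 1.**

(a) Any matrix formed by at most $R$ rows of $M$, or by at most $R$ columns, has $\gamma_2\le2\Gamma$.

(b) $e_r\le2\Gamma/\sqrt r$ for $1\le r\le R$.

(c) $\operatorname{disc}(R)/(c\sqrt\lambda)\le\Gamma\le c\lambda^{3/2}\operatorname{disc}(R)$.

(d) $\operatorname{disc}(R)\le c\sqrt\lambda\,\big(1+\sum_{1\le2^l<R}2^{l/2}e_{2^l}\big)$.

The proof is in Appendix B.

## III. The Lower Bound

**Theorem 1.** For every protocol there is a distribution $P$ under which, with probability at least $1/3$,
$$F(\hat\theta)-F(\theta^*)\ge\frac1c\max\left(\frac1{\sqrt{mn}},\ \frac{\Gamma}{\ln(3mn)\sqrt{mnB}}\right).$$

The theorem holds for all $m,n,B\ge1$ and any number of rounds. We prove it in Section VI by turning a dual certificate for (3) into a family of biased coins. Lemma 1(c) gives the following.

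**Corollary 1.** $\mathcal E\ge\Psi/(c\lambda^{3/2})$.

## IV. Order Optimality of the Lower Bound and the KSLC Algorithm

We call the protocol *Kernel Sketch with Local Correction* (KSLC). Let $b=\lfloor B/(8\Lambda)\rfloor$. If $n\le8b$, all samples are published and the server minimizes the empirical loss. Otherwise each machine forms three disjoint parts of its data, each of size $\lfloor n/3\rfloor$.

The squared error in (3) is convex in $L$ and linear in $\mu$. By the minimax theorem, for each $\pi$ we can fix a matrix $L^\pi$ with
$$\gamma_2(L^\pi)\le\Gamma,\qquad\|f-L^\pi(f,\cdot)\|_\pi^2\le\Gamma^2/R\quad\text{for every }f\in\mathcal F. \tag{4}$$

- **Round 1: choosing features.** Each machine publishes $2b$ samples from its first part. Let $f_1,\dots,f_{mb}$ be half of these. Starting from $w_1\equiv1$, everyone computes
$$\pi_s\propto w_s,\qquad w_{s+1}(\theta)=w_s(\theta)\left(1+\frac{(f_s(\theta)-L^{\pi_s}(f_s,\theta))^2}{4\Gamma^2}\right).$$
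Everyone then fixes the same factorization of $L=\frac1{mb}\sum_{s=1}^{mb}L^{\pi_s}$, with $\|\phi_f\|\le1$ and $\|\psi_\theta\|\le\Gamma$.

- **Round 2: sketching.** Let $\bar\phi_i$ be the mean of $\phi_f$ over the second part of machine $i$. Using shared independent standard Gaussian vectors $\zeta_{ik}$, the machine publishes $Y_{ik}=\langle\zeta_{ik},\bar\phi_i\rangle$ for $k=1,\dots,b$. Each number is clipped to $[-2^\lambda,2^\lambda]$ and rounded to a multiple of $2^{-\lambda}$, and takes at most $3\lambda$ bits.

- **Round 3: local correction.** The *reference sample* consists of the third part of machine 1 and the $mb$ unused published samples. Let $\bar f_0$ and $\bar\phi_0$ be the means of $f$ and $\phi_f$ over it. Machine 1 publishes a minimizer of
$$\hat F(\theta)=\bar f_0(\theta)+\frac1{mb}\sum_{i,k}\langle\zeta_{ik},\psi_\theta\rangle\big(Y_{ik}-\langle\zeta_{ik},\bar\phi_0\rangle\big). \tag{5}$$

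No machine writes more than $2b\Lambda+3b\lambda+\lambda\le B$ bits.

**Theorem 2.**

(a) If $B\ge8\Lambda$, the expected error of KSLC is at most $c\Lambda^4\Psi$.

(b) If $B\ge8\lambda$ and $mB\le n$, a variant with a different first round has expected error at most $c\lambda^4\Psi$. It writes at most $mB$ bits in total and publishes no samples.

**Corollary 2.** If $B\ge8\Lambda$, then
$$\frac{\Psi}{c\lambda^{3/2}}\le\mathcal E\le c\Lambda^4\Psi .$$
If $mB\le n$, then $\Lambda$ can be replaced by $\lambda$ in both the hypothesis and the conclusion.

In the regime $mB\le n$, the size of $\mathcal F$ therefore plays no role.

## V. Lower Bound under One-Shot Communication

In a one-shot protocol, as in [1], each machine sends $B$ bits without seeing any other message. Such protocols do not always attain (2).

**Proposition 1.** Let $\sqrt n\ge10^5m^3B$. There is a class with $\Lambda=O(\log n)$ and $\operatorname{disc}(R)=O(\log n)$ such that every one-shot protocol, for some $P$, has error at least $1/(\sqrt n\log_2n)$ with probability at least $1/3$.

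For this class and $B\ge8\Lambda$, Theorem 2 gives error $(\log n)^{O(1)}/\sqrt{mn}$.

*Proof.* Choose $K=2^k\in(\sqrt n/2,\sqrt n]$ and let $\Theta=\{\pm1\}^k\times\{\pm1\}$. Let $\mathcal F$ consist of the functions $\pm g_j$ and $\pm h_v$, where
$$g_j(u,s)=u_j,\qquad h_v(u,s)=s\,\mathbf 1[u=v].$$
Cancelling repeated functions in pairs gives $\operatorname{disc}(R)\le k+1$.

Fix $x\in\{\pm1\}^k$ and $G:\{\pm1\}^k\to\{\pm1\}$. To generate a sample, draw a fair bit, uniform $j$ and $v$, and a sign $y$ with mean $x_j/\sqrt n$. According to the bit, output $-yg_j$ or $-G(v)h_v$. Then
$$F(u,s)=-\frac{\langle u,x\rangle}{2k\sqrt n}-\frac{sG(u)}{2K}.$$
Every point other than $(x,G(x))$ has error at least $1/(k\sqrt n)$. Suppose that a one-shot protocol finds this point with probability at least $2/3$, for all $x$ and $G$.

Call the $n$ tuples drawn for one machine its *seed*. Let $Q_x$ be the law of a seed, $Q_0$ its law when the signs $y$ are fair, and $\ell_x=dQ_x/dQ_0$. Since $\mathbb E_{Q_x}\ell_x=(1+1/n)^n\le e$, we have $Q_x(\ell_x>100m)\le0.03/m$.

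Now let Alice know $G$ and Bob know $x$. For each machine they publicly draw $2000m^2$ seeds from $Q_0$. Alice sends the message of that machine on every seed. Bob accepts each seed with probability $\ell_x\mathbf 1[\ell_x\le100m]/(100m)$, and keeps the first accepted message of each machine.

The acceptance rate is at least $1/(200m)$. Bob therefore simulates the protocol within total variation distance $0.03+me^{-10m}\le0.04$, and learns $G(x)$ with probability at least $0.62$. Alice's message does not depend on $x$. For uniform $G$, Fano's inequality summed over $x$ gives $2000m^3B\ge0.04K$, which contradicts the choice of $K$. ∎

## VI. Proof of Theorem 1

### A. A class of distributions

The following lemma is proved in Appendix B.

**Lemma 2.** If $\Gamma\ge2$, there are distributions $\mu,\pi$ and a matrix $H$ such that, with $(f,t)\sim\mu\times\pi$:

(i) $\mathbb E[H(f,t)f(t)]\ge\Gamma/2-1$;

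(ii) $|\mathbb E[H(f,t)u(f)v(t)]|\le4\|u\|_\mu\|v\|_\pi$ for all $u,v$;

(iii) $|H|\le27R$, and every row and every column of $H$ has mean square at most $27R$.

If $\Gamma<25$, the theorem follows from Subsection E alone, so assume $\Gamma\ge25$. Put $\ell=\ln(3mn)$ and $\alpha=c_0/(\ell\sqrt{mnB})$, where $c_0$ is a small absolute constant. Since $R\le\sqrt{mnB}$, we have $\alpha|H|\le1$.

For $t\in\Theta$ and $\epsilon=\pm1$, define $P_{t,\epsilon}$ as follows. Draw $f\sim\mu$, draw a sign $\xi$ with mean $\epsilon\alpha H(f,t)$, and output $\xi f$. The expected loss is $\epsilon\alpha U_t$, where
$$U_t(\theta)=\mathbb E_{f\sim\mu}[H(f,t)f(\theta)].$$
For any output, the errors under $P_{t,+}$ and $P_{t,-}$ add up to
$$\alpha(\max U_t-\min U_t). \tag{6}$$
We will find a $t$ for which (6) is large and the protocol cannot determine $\epsilon$.

### B. Coin flipping

Suppose that machine $i$ observes signs $\xi^i_1,\dots,\xi^i_n$, all independent. Under the null hypothesis they are fair. Under hypothesis $t$ they have known means $a^i_{jt}$.

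**Proposition 2.** Suppose that, for all $i$, $t$ and $v$,
$$\sum_j(a^i_{jt})^2\le\eta\le\frac14,\qquad\sum_j\big(\mathbb E_{t\sim\pi}\,a^i_{jt}v(t)\big)^2\le\rho\|v\|_\pi^2. \tag{7}$$
Let $\Pi_t$ and $\Pi_0$ be the laws of the transcript of a deterministic protocol that writes at most $C$ bits. Then
$$\mathbb E_{t\sim\pi}\operatorname{TV}(\Pi_t,\Pi_0)\le20\sqrt{\rho C}+9m\,e^{-1/(8\eta)}.$$

### C. Proof of Proposition 2

All expectations over signs are under the null hypothesis. We first fix a machine and omit its index. Its likelihood ratio is $W_t=\prod_j(1+a_{jt}\xi_j)$. We show that the vector $W-1\in L_2(\pi)$ is close to a sub-Gaussian vector.

For $s\in[0,1]$, let $I$ be a random set that contains each index independently with probability $s/2$. Put $Z_{I,t}=\prod_{k\in I}(1+2a_{kt}\xi_k)\ge0$. Then
$$\mathbb E_I\big[\mathbf 1[j\notin I]\,Z_{I,t}\big]=(1-s/2)\prod_{k\ne j}(1+sa_{kt}\xi_k).$$
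Integrating the derivative of $s\mapsto\prod_j(1+sa_{jt}\xi_j)$ gives
$$W_t-1=\int_0^1\frac1{1-s/2}\,\mathbb E_I\Big[Z_{I,t}\sum_{j\notin I}a_{jt}\xi_j\Big]ds. \tag{8}$$

Let $X_t$ be the right side of (8) with $Z_{I,t}$ replaced by $Z_{I,t}\mathbf 1[Z_{I,t}\le e]$. It has mean zero. Condition on $s$, $I$ and the signs in $I$. The inner product of the integrand with $v\in L_2(\pi)$ is then a Rademacher sum, whose variance is at most $4e^2\rho\|v\|_\pi^2$ by (7). Jensen's inequality gives
$$\mathbb E\exp\langle v,X\rangle_\pi\le\exp(15\rho\|v\|_\pi^2). \tag{9}$$

To bound the truncation error, use $Z_{I,t}\le\exp(2\sum_{k\in I}a_{kt}\xi_k)$. With $p=1/(4\eta)\ge1$,
$$\mathbb E\big[Z_{I,t}\mathbf 1[Z_{I,t}>e]\big]\le e^{1-p}\,\mathbb EZ_{I,t}^p\le e^{1-p+2p^2\eta}=e^{1-1/(8\eta)}=:\delta .$$
The two factors inside (8) are independent, so
$$\mathbb E|W_t-1-X_t|\le2\sqrt\eta\,\delta\le\delta. \tag{10}$$

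Now restore the machine index, and let $\Pi$ be the transcript. The inputs that produce a given transcript form a product set. Hence the machines' inputs are independent given $\Pi$, and
$$\frac{d\Pi_t}{d\Pi_0}=\prod_i\beta_{it},\qquad\beta_{it}=\mathbb E[W^i_t\mid\Pi].$$

Let $u_i=\mathbb E[X^i\mid\Pi]$, and let $D_i$ be the relative entropy of the conditional law of $\xi^i$ with respect to the uniform law. By (9) and the Donsker–Varadhan inequality,
$$\langle v,u_i\rangle_\pi\le D_i+15\rho\|v\|_\pi^2\quad\text{for all }v.$$
Thus $\|u_i\|_\pi^2\le60\rho D_i$. Since the inputs are independent, $\sum_i\mathbb ED_i$ is at most the entropy of $\Pi$, which is at most $C\ln2$. Therefore
$$\sum_i\mathbb E\|u_i\|_\pi^2\le42\rho C. \tag{11}$$
For $i\ne i'$, conditional independence gives
$$\mathbb E[u_{it}u_{i't}]=\mathbb E[X^i_tX^{i'}_t]=0. \tag{12}$$

Finally, for nonnegative numbers $\beta_i$ and $q^2=\sum_i(\beta_i-1)^2$,
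$$\Big(1-\prod_i\beta_i\Big)_+\le\Big|\sum_i(\beta_i-1)\Big|+2q.$$
This is trivial if $q\ge1/2$. Otherwise it follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $e^x\ge1+x$. Taking expectations and using (10) and (12), we obtain
$$\operatorname{TV}(\Pi_t,\Pi_0)\le3\Big(\sum_i\mathbb Eu_{it}^2\Big)^{1/2}+3m\delta .$$
Averaging over $t$ and applying (11) proves the proposition. ∎

### D. The communication lower bound

Reveal to everyone the functions $f^i_j\sim\mu$ used to generate the samples, and fix the protocol's randomness. The law of these variables does not depend on $(t,\epsilon)$. For each $\epsilon$, what remains is a coin system with $a^i_{jt}=\epsilon\alpha H(f^i_j,t)$.

Apply Fact 3 of Appendix A to the rows of $H$, with a union bound over machines. With probability at least $1-10^{-6}$, the second condition in (7) holds with
$$\rho=c\alpha^2(n+R\ell)\le cc_0^2/(mB).$$
Apply the same fact to the scalars $H(f^i_j,t)$. For each $t$, with probability at least $1-10^{-6}$, the first condition holds with
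$$\eta=c\alpha^2(nR+R^2\ell)\le cc_0^2/\ell .$$
For those $t$ that violate it, replace the means by zero, which preserves the second condition, and bound the total variation distance by one.

For small $c_0$, Proposition 2 now shows that the law of $\hat\theta$ under $P_{t,\epsilon}$ is within $10^{-5}$ of its null law, on average over $t\sim\pi$. Let $T$ be the set of $t$ for which the laws of $\hat\theta$ under $P_{t,+}$ and $P_{t,-}$ are more than $1/3$ apart. By Markov's inequality, $\pi(T)\le10^{-4}$.

We check that $T$ carries little of the correlation in Lemma 2(i). Choose $L$ as in (3) for these $\mu$ and $\pi$. Applying (ii) to each coordinate of a factorization of $L$, and then Cauchy–Schwarz, gives
$$\mathbb E[HL\,\mathbf 1_T]\le4\Gamma\sqrt{\pi(T)}.$$
By (iii),
$$\mathbb E[H(M-L)\mathbf 1_T]\le\sqrt{27R\,\pi(T)}\cdot\Gamma/\sqrt R\le6\Gamma\sqrt{\pi(T)}.$$
For any fixed $\theta_0$, (ii) also gives $\mathbb E_t[U_t(\theta_0)\mathbf 1_{t\notin T}]\le4$. Hence
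$$\mathbb E_t\big[(U_t(t)-U_t(\theta_0))\mathbf 1_{t\notin T}\big]\ge\frac\Gamma2-1-\frac\Gamma{10}-4\ge\frac\Gamma5 .$$

For some $t\notin T$, the sum (6) is therefore at least $\alpha\Gamma/5$. Every output has error at least $\alpha\Gamma/10$ under one of $P_{t,\pm}$, and the two output laws are within $1/3$ of each other. So under one of the two distributions, the error is at least $\alpha\Gamma/10$ with probability at least $1/3$.

### E. The centralized lower bound

Let the samples be $\xi f_0$, where $\xi$ has mean $\pm\kappa$ and $\kappa=1/(8\sqrt{mn})$. In both cases, the $\chi^2$-divergence of all $mn$ signs from fair signs is at most $e^{1/64}-1$. The two laws are therefore within $1/3$ in total variation. The two errors of any output add up to at least $\kappa$, and we conclude as above. This proves Theorem 1. ∎

## VII. Proof of Theorem 2

We first analyze Rounds 2 and 3 in a form that serves both parts of the theorem.

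**Lemma 3.** Condition on the choice of features. Suppose that $\|\phi_f\|\le1$ and $\|\psi_\theta\|\le\gamma$, where $\gamma\ge1$. Suppose also that the remainder $g_f(\theta)=f(\theta)-\langle\phi_f,\psi_\theta\rangle$ satisfies $\mathbb E_Pg_f(\theta)^2\le\sigma^2$ for all $\theta$. Let the reference sample have size $N\in[n/4,mn]$. Then, with probability at least $1-2^{-\lambda}$,
$$\max_\theta|\hat F(\theta)-F(\theta)|\le c\left(\sqrt{\frac\lambda{mn}}+\sigma\sqrt{\frac\lambda N}+\frac{\gamma\lambda}N+\frac{\gamma\lambda^{3/2}}{\sqrt{mnb}}\right).$$

*Proof.* Each estimate below holds for all $\theta$ and all machines with probability at least $1-2^{-\lambda}/10$, by a union bound.

Ignore clipping and rounding at first. Let $\bar f$ and $\bar g$ denote means over the second parts of all machines, and let $\bar g_0$ be the mean over the reference sample. The expectation of (5) over the Gaussian vectors is
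$$\bar f_0(\theta)+\Big\langle\psi_\theta,\frac1m\sum_i\bar\phi_i-\bar\phi_0\Big\rangle=\bar f(\theta)+\bar g_0(\theta)-\bar g(\theta).$$
Hoeffding's inequality bounds $|\bar f-F|$ by the first term. Since $|g_f|\le2\gamma$, Bernstein's inequality bounds $|\bar g_0-\bar g|$ by the second and third terms.

By the bounded differences inequality, $\|\bar\phi_i-\bar\phi_0\|\le c\sqrt{\lambda/n}$. Given the data, the $mb$ summands in (5) are independent. Each is a product of two Gaussian variables and has sub-exponential norm at most $c\gamma\sqrt{\lambda/n}$. By Bernstein's inequality, their average deviates from its mean by at most
$$c\gamma\sqrt{\frac\lambda n}\left(\sqrt{\frac\lambda{mb}}+\frac\lambda{mb}\right),$$
which is bounded by the fourth term.

Gaussian tail bounds show that no number is clipped and that $|\langle\zeta_{ik},\psi_\theta\rangle|\le c\gamma\sqrt\lambda$. Rounding then contributes at most $c\gamma\sqrt\lambda\,2^{-\lambda}$, which is also bounded by the fourth term. ∎

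**Lemma 4.** With probability at least $1-2^{-\lambda}$, the features of Round 1 satisfy the hypotheses of Lemma 3 with $\gamma=\Gamma$ and
$$\sigma^2=\Gamma^2\left(\frac{24\lambda}{mb}+\frac2R\right).$$

*Proof.* Let
$$x_s(f,\theta)=\frac{(f(\theta)-L^{\pi_s}(f,\theta))^2}{4\Gamma^2}\in[0,1],\qquad\bar x_s(\theta)=\mathbb E_{f\sim P}\,x_s(f,\theta).$$
By (4), each step multiplies the total weight by at most $1+1/(4R)$. Thus $w_{mb+1}(\theta)\le|\Theta|e^{mb/(4R)}$.

The sample $f_s$ is independent of $\pi_s$, and $1/(1+x)\le1-x/2$ on $[0,1]$. It follows that $\exp(\frac12\sum_s\bar x_s(\theta))/w_{mb+1}(\theta)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-2^{-\lambda}$,
$$\frac12\sum_s\bar x_s(\theta)\le3\lambda+\frac{mb}{4R}\quad\text{for all }\theta.$$
By convexity, $\mathbb E_Pg_f(\theta)^2\le\frac{4\Gamma^2}{mb}\sum_s\bar x_s(\theta)$, which gives the claim. ∎

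*Part (a).* If all samples are published, Hoeffding's inequality suffices. Otherwise, Lemma 4 gives $\sigma\le c\Gamma\Lambda/\sqrt R$, and the reference sample has size $N\ge\max(n,mB)/(c\Lambda)$. Since $R\max(n,mB)=mnB$, Lemma 3 yields
$$\max_\theta|\hat F(\theta)-F(\theta)|\le c\sqrt{\frac\lambda{mn}}+\frac{c\Lambda^2\Gamma}{\sqrt{mnB}}.$$
The error of a minimizer of $\hat F$ is at most twice this. The failure events add at most $c2^{-\lambda}$ to the expected error. Lemma 1(c) completes the proof.

*Part (b).* We replace Round 1 using the next lemma, which is proved in Appendix C.

**Lemma 5.** There is an absolute constant $c_1$ with the following property. If $c_1\lambda^3\le mB\le n$, then machine 1 can use its first part to publish a list of parameters, of at most $mB/2$ bits, that determines a feature map $\phi$. With probability at least $1-c2^{-\lambda}$, it also knows vectors $\psi_\theta$ that satisfy the hypotheses of Lemma 3 with
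$$\gamma=c\sqrt\lambda\,\Gamma,\qquad\sigma^2=\frac{c\lambda^3\Gamma^2}{mB}.$$

Run Rounds 2 and 3 with $b=\lfloor B/(8\lambda)\rfloor$, using only the third part of machine 1 as the reference sample. These rounds cost at most $mB/2$ bits. Since $N\ge n/4\ge\sqrt{mnB}/4$, Lemma 3 bounds the error by
$$c\sqrt{\frac\lambda{mn}}+\frac{c\lambda^{5/2}\Gamma}{\sqrt{mnB}}\le c\lambda^4\Psi .$$
If instead $mB<c_1\lambda^3$, machine 1 publishes its own empirical minimizer. The expected error is then at most $c\sqrt{\lambda/n}\le c\lambda^2\Psi$. ∎

## VIII. Examples

In the first four examples $d$ is fixed, and $\approx$ hides polylogarithmic factors. If $\operatorname{disc}(R)\approx R^{1/2-\beta}$, then (2) becomes
$$\mathcal E\approx\frac1{\sqrt{mn}}+\frac{\min(n,mB)^{-\beta}}{\sqrt{\max(n,mB)}}. \tag{13}$$
By Lemma 1, this is the case when $e_r\asymp r^{-\beta}$ for $r\le R$, with $0\le\beta<1/2$.

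**Boxes and decision trees.** Let the inputs lie in a cubic grid in $\mathbb R^d$ with between $n$ and $(mnB)^{O(1)}$ points. Axis-parallel boxes have polylogarithmic discrepancy [16]. So do decision trees with a bounded number of leaves, since each is a signed sum of boxes. Polylogarithmically many bits per machine give the centralized rate.

**Linear classifiers.** On the same grid, halfspaces have discrepancy $\Theta(R^{1/2-1/(2d)})$ for $d\ge2$, by theorems of Alexander and Matoušek [21]. Thus (13) holds with $\beta=1/(2d)$. The curse of dimensionality found in [1] already occurs for a single threshold unit, and interaction does not remove it.

**ReLU networks.** Let $d\ge4$ and $f(w)=\pm\langle w,x\rangle_+$. Here $w$ and $x$ range over a symmetric net of the sphere $S^d\subset\mathbb R^{d+1}$, of mesh $(mnB)^{-2}$. We claim that $e_r\asymp r^{-3/(2d)}$.

Under the uniform measures, the singular value at even degree $k$ has order $k^{-(d+3)/2}$ and multiplicity of order $k^{d-1}$ [22, Appendix D]. This gives the lower bound, and passing to the net changes it negligibly.

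For the upper bound, average the given input distribution with the uniform one. By the packing lemma [21, Chapter 5], there are $O(\delta^{-d})$ centers such that the halfspace of every $w$ differs from that of some center $w_0$ on mass at most $\delta$. In particular, $\|w-w_0\|=O(\delta)$. The approximation $\langle w,x\rangle\mathbf 1[\langle w_0,x\rangle>0]$ has rank $O(\delta^{-d})$. It errs by $O(\delta)$ on mass $O(\delta)$, so its $L_2$ error is $O(\delta^{3/2})$.

Hence (13) holds with $\beta=3/(2d)$. The loss is linear in the predictor, so the same rate holds for one-hidden-layer networks of any width whose output weights have $\ell_1$ norm at most one.

**Lipschitz functions.** Let $d\ge3$, and discretize the arguments and values of the bounded Lipschitz functions on $[-1,1]^d$. Piecewise constant approximation gives $e_r=O(r^{-1/d})$. Independent signs on $2r$ disjoint bumps give the reverse bound. For $mB\le n$, Corollary 2 recovers the rate of [1], now for interactive protocols.

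**High-dimensional networks.** Suppose that the predictors include all parities on $\{0,1\}^d$, as shallow ReLU networks with $O(d)$ units do. Orthogonality gives $e_r^2\ge1-r/2^d$. For $R\le2^{d-1}$, Theorem 1 and Lemma 1(b) give
$$\mathcal E\ge\frac1{c\ln(3mn)\sqrt{\max(n,mB)}}.$$
Up to a polynomial in $\Lambda$, no protocol improves on the better of two simple ones: using a single machine, or filling the messages with raw samples.

## IX. Discussions

For classes closed under negation, discrepancy determines the optimal dependence of the error on the number of machines, the local sample size and the communication budget. Three rounds are enough to attain it.

The result has limits. The hidden factors are polynomial in the number of bits that describe a parameter and, when $mB>n$, a sample. It therefore does not give the sharp dependence on a growing dimension. The protocol is not claimed to be computationally efficient. The upper bound does not use symmetry, but the lower bound does, and classes such as convex losses require a different theory.

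Proposition 1 shows that discrepancy does not characterize the one-shot error. Finding a quantity that does remains open.

## Appendix A. Known Inequalities

The *weighted singular values* of a matrix $N$ are the singular values of $\big(\sqrt{\mu(f)\pi(\theta)}\,N(f,\theta)\big)$. Their sum is the weighted nuclear norm.

**Fact 1** ([23] and semidefinite duality). The norm $\gamma_2(N)$ is the maximum of the weighted nuclear norm over $\mu,\pi$. Let $\gamma_2^*$ be the dual norm. If $\gamma_2^*(A)\le1$, there are $\mu,\pi$ such that $|\sum A(f,\theta)u(f)v(\theta)|\le\|u\|_\mu\|v\|_\pi$ for all $u,v$.

**Fact 2** ([16]). Let $N$ have rows $f_1,\dots,f_k\in\mathbb R^\Theta$. Let $h$ be the maximum over $I\subseteq[k]$ of $\min_\xi\|\sum_{j\in I}\xi_jf_j\|_\infty$. Then
$$\frac{\gamma_2(N)}{c\log|\Theta|}\le h\le c\sqrt{\log|\Theta|}\,\gamma_2(N).$$

**Fact 3** (from [24, Lemma 1]). Let $Y_1,\dots,Y_k$ be i.i.d. Euclidean vectors with $\|Y_1\|^2\le K$ and $\|\mathbb EY_1Y_1^\top\|\le V$. For $s\ge1$, with probability at least $1-e^{-s}$,
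$$\Big\|\sum_jY_jY_j^\top\Big\|\le c\big(kV+K(s+\ln k)\big).$$

**Fact 4** (matrix Chernoff bound; see [25]). If in addition $\mathbb EY_1Y_1^\top$ is the identity in dimension $p$, and $k\ge cK\ln(2p)$, then $\frac1k\sum_jY_jY_j^\top\succeq\frac12I$ with probability at least $0.9$.

## Appendix B. Proofs of Lemmas 1 and 2

### A. Proof of Lemma 2

Condition (3) fails for $\Gamma/2$ at some pair $\mu_1,\pi_1$. By continuity, we may take both to have full support. Thus $M$ lies outside the compact convex set
$$\{L+G:\ \gamma_2(L)\le\Gamma/2,\ \|G\|_{\mu_1\times\pi_1}\le\Gamma/(2\sqrt R)\}.$$
A separating hyperplane gives a matrix $A$ with
$$\sum_{f,\theta}AM\ge\frac\Gamma2,\qquad\gamma_2^*(A)+\frac1{\sqrt R}\Big(\sum_{f,\theta}\frac{A^2}{\mu_1\pi_1}\Big)^{1/2}=1.$$

Let $\mu_2,\pi_2$ be the distributions that Fact 1 gives for $A$. Put $\rho_f=(\sum_\theta A(f,\theta)^2/\pi_1(\theta))^{1/2}$. By Cauchy–Schwarz, $\sum_f\rho_f\le\sqrt R$. So there is a distribution $\mu_3$ with $\mu_3(f)\ge\rho_f/\sqrt R$. Define $\pi_3$ in the same way from the columns.

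Let $\mu$ and $\pi$ be the averages of the respective three distributions, and let $H_0=A/(\mu\pi)$. Then $\mathbb E[H_0M]\ge\Gamma/2$, and $H_0$ satisfies (ii) with constant 3. Every row has mean square at most $3\rho_f^2/\mu(f)^2\le27R$, and the same holds for the columns.

Let $H'=H_0\mathbf 1[|H_0|>27R]$ and $H=H_0-H'$. Since $|H'|\le H_0^2/(27R)$, every row and column of $|H'|$ has mean at most one. Hence $|\mathbb E[H'M]|\le1$, and
$$|\mathbb E[H'uv]|\le(\mathbb E|H'|u^2)^{1/2}(\mathbb E|H'|v^2)^{1/2}\le\|u\|_\mu\|v\|_\pi .$$
Properties (i)–(iii) follow. ∎

### B. Proof of Lemma 1

(a) Take any weights supported on the submatrix, and choose $L$ by (3). The weighted matrix $M-L$ has rank at most $R$, so its nuclear norm is at most $\sqrt R\cdot\Gamma/\sqrt R=\Gamma$. That of $L$ is at most $\Gamma$. Apply Fact 1.

(b) The weighted singular values $s_1\ge s_2\ge\cdots$ of $L$ sum to at most $\Gamma$. Thus $\sum_{j>r}s_j^2\le\Gamma^2/r$, and $e_r\le\Gamma/\sqrt r+\Gamma/\sqrt R$.

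(c) The first inequality follows from (a) and Fact 2. For the second, we may assume $\Gamma\ge4$. Take $H$ from Lemma 2 and draw $f_1,\dots,f_R$ independently from $\mu$. Give these rows uniform weights and the columns weights $\pi$.

By Fact 3, the sampled rows of $H$ have expected weighted operator norm at most $c\sqrt\lambda$. By Facts 1 and 2, the sampled rows of $M$ always have weighted nuclear norm at most $c\lambda\operatorname{disc}(R)$. These two norms are dual, so
$$\frac\Gamma4\le\mathbb E\Big[\frac1R\sum_j\langle H(f_j,\cdot),f_j\rangle_\pi\Big]\le c\lambda^{3/2}\operatorname{disc}(R).$$

(d) A weighted matrix formed by at most $R$ rows of $M$ has rank at most $R$ and largest singular value at most one. Its singular values with indices in $(2^l,2^{l+1}]$ sum to at most $2^{l/2}e_{2^l}$. Apply Facts 1 and 2. ∎

## Appendix C. Proof of Lemma 5

Here $R=mB$. Let $r=\lfloor mB/(c_1\lambda^3)\rfloor\ge1$. The constants $c$ in the construction do not depend on $c_1$. Machine 1 works in stages, starting with every parameter unresolved. In a given stage, let $\pi$ be uniform on the unresolved parameters.

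*A subspace.* Let $\mathcal Q$ be the set of operators on $L_2(\pi)$ with $0\preceq Q\preceq I$ and trace at most $r$. By Lemma 1(b), for every $\mu$,
$$\min_{Q\in\mathcal Q}\mathbb E_{f\sim\mu}\langle f,(I-Q)f\rangle_\pi\le4\Gamma^2/r .$$
By the minimax theorem, a single $Q$ satisfies this bound for every $f$. Let $V$ be spanned by the constant function and the eigenvectors of $Q$ with eigenvalue at least $1/2$. Then $p=\dim V\le2r+1$. The component $f^\perp$ of any $f\in\mathcal F$ orthogonal to $V$ satisfies $\|f^\perp\|_\pi^2\le8\Gamma^2/r$.

*Published parameters.* We use the sampling scheme of weighted least squares [25]. For an orthonormal basis $v_1,\dots,v_p$ of $V$, put $q=\frac12+\frac1{2p}\sum_av_a^2$. Draw $k=\lceil cr\lambda\rceil$ parameters $\theta_1,\dots,\theta_k$ independently from $q\pi$, and define
$$\|y\|_J^2=\frac1k\sum_j\frac{y(\theta_j)^2}{q(\theta_j)}.$$
By Fact 4 and Markov's inequality, with probability at least $0.8$,
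$$\|v\|_J^2\ge\tfrac12\|v\|_\pi^2\ \text{ for all }v\in V,\qquad\mathbb E_P\|f^\perp\|_J^2\le80\Gamma^2/r. \tag{14}$$

If the first condition fails, the stage resolves nothing. Otherwise let $\mathcal Ay$ be the point of $V$ closest to $y$ in $\|\cdot\|_J$. The map $\mathcal A$ is linear, depends only on the values $y(\theta_j)$, and fixes $V$. It satisfies $\|\mathcal Ay\|_\pi^2\le2\|y\|_J^2$. Under (14), therefore,
$$\mathbb E_P\|f-\mathcal Af\|_\pi^2=\mathbb E_P\big(\|f^\perp\|_\pi^2+\|\mathcal Af^\perp\|_\pi^2\big)\le168\Gamma^2/r .$$

*Features.* For large $c_1$ we have $k\le R$. By Lemma 1(a), the list $\theta_1,\dots,\theta_k$ alone determines a factorization $f(\theta_j)=\langle\phi_f,\chi_j\rangle$ with $\|\phi_f\|\le1$ and $\|\chi_j\|\le2\Gamma$. Machine 1 applies $\mathcal A$ to each coordinate of $(\chi_j)_j$ and obtains vectors $\psi_\theta$. They satisfy
$$\langle\phi_f,\psi_\theta\rangle=(\mathcal Af)(\theta),\qquad\mathbb E_\pi\|\psi_\theta\|^2\le16\Gamma^2 .$$
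Under (14), at least half of the unresolved parameters thus have both $\|\psi_\theta\|\le8\Gamma$ and mean squared remainder at most $700\Gamma^2/r$.

*Testing.* Machine 1 takes $\lceil cr\lambda\rceil$ fresh samples. It declares $\theta$ resolved if $\|\psi_\theta\|\le8\Gamma$ and the empirical mean squared remainder is at most $1400\Gamma^2/r$. When $\|\psi_\theta\|\le8\Gamma$, the squared remainder is at most $81\Gamma^2$. By the Chernoff bound, with probability at least $1-4^{-\lambda}$, the test accepts every parameter of the previous paragraph. With the same probability, it accepts none whose true mean squared remainder exceeds $2800\Gamma^2/r$.

Given the past, each stage halves the unresolved set with probability at least $0.7$. After $S=c\lambda$ stages, all parameters are correctly resolved with probability at least $1-c2^{-\lambda}$. The stages use $cr\lambda^2$ samples, and their lists take $cr\lambda^3$ bits. For large $c_1$, these are at most $\lfloor n/3\rfloor$ and $mB/2$, respectively.

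Finally, concatenate the feature maps of all stages and divide by $\sqrt S$. For each $\theta$, place $\sqrt S\,\psi_\theta$ in the block of the stage that resolved it, and zero elsewhere. This gives $\gamma\le8\sqrt S\,\Gamma$ and $\sigma^2\le2800\Gamma^2/r$, as required. ∎
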